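# On the Critical Correlation for Loading Threshold Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the loading of threshold networks on $m$ examples whose pairwise correlations are at most $\mu$. DasGupta and Hammer asked whether a constant bound on $\mu$ makes loading tractable. For multilayer networks with a sufficiently large fixed number $k$ of nodes in the first hidden layer, we show that the critical value is $m\mu^2=k\log_2k$, including the leading constant.

Suppose that $m\mu^2\le\alpha k\log_2 k$, where $k$ is large in terms of the constant $\alpha$ and $m$ is large in terms of $k$. If $\alpha<1$, every labeling of every such point set can be loaded, provided that a second hidden layer of $2^k$ nodes is available. If $\alpha>1$, loading is NP-hard under randomized reductions, even for binary examples. In this case we also determine, as $k\to\infty$, the success ratio that can be guaranteed, and we prove that exceeding it is hard in the same sense. These positive results assert the existence of weights, not an efficient way to find them.

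Two and three hidden nodes behave very differently. Three nodes can be loaded in polynomial time whenever $\mu\le(2m)^{-1/2}$, whereas loading two nodes is NP-hard even for $\mu\le m^{-1+\epsilon}$.

## 1 Introduction

The loading problem asks for weights with which a given neural architecture classifies a given training set correctly. It is NP-hard already for two hidden threshold nodes [4], and so is its approximate version [2, 7]. In fact, it is hard to classify noticeably more than half of a training set with any fixed number of first-layer nodes, even if two nodes suffice for the entire set [12, 14].

Pairwise orthogonal examples, however, can be loaded by a single node, whatever their labels are. Somewhere on the way to orthogonality, all these hardness results must therefore cease to hold. DasGupta and Hammer [7, open question 6] ask whether loading becomes efficient once the correlations $|x_i\cdot x_j|/(|x_i||x_j|)$ are bounded by a constant, and point to [21] for related investigations. Our purpose is to determine how small the correlations have to be.

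Several results on memorization bear on this question.

- Baum [3] loads $m$ points in general position in $\mathbb R^n$ with about $m/n$ hidden nodes.
- By counting, $k$ first-layer nodes followed by a Boolean function store at most about $nk\log_2k$ labels when $n$ is large [18]. Replica calculations for parity machines on random inputs reach this bound [1], and they also reach the rate-distortion bound in a related compression model [17]. Rigorous constructions obtain a logarithmic gain per weight on specially designed point sets [15, 20].
- For separated points, Vershynin [22] and Rajput et al. [19] give deep threshold networks whose first layer grows with $m$.
- Closest to our setting, Bubeck et al. [6] approximately fit unit vectors of polynomially small correlation $\mu$ with $m\mu^2\,\mathrm{polylog}(m)$ ReLU nodes.

None of these results decides when a fixed threshold architecture can load an arbitrary set of small correlation. Such a set need not be random or in general position, and its labels may depend on its points.

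To state our answer, let $h$ be the binary entropy function. Put $r(\alpha)=1$ for $0<\alpha\le1$, and for $\alpha>1$ define $r(\alpha)\in(1/2,1)$ by

$$1-h(r(\alpha))=1/\alpha .$$

For example, $r(2)\approx0.89$. Fix $\alpha,\eta>0$ and a sufficiently large $k$. Consider large training sets with $m\mu^2\le\alpha k\log_2k$, and networks with $k$ nodes in the first hidden layer and $2^k$ in the second. We prove the following.

- Weights with success ratio at least $r(\alpha)-\eta$ always exist. For $\alpha<1$, weights without any error exist (Theorem 8).
- For $\alpha>1$, it is NP-hard under randomized reductions to distinguish loadable sets from sets with optimum success ratio at most $r(\alpha)+\eta$ (Theorem 10).

The first statement is the main part of the work. It shows that a bound on pairwise correlations alone lets each node store almost $\mu^{-2}\log_2k$ bits. It also shows that neither the constant $1$ nor the curve $r$ in the second statement can be improved.

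The paper is organized as follows. Section 2 fixes the model. In Section 3.1 we load three hidden nodes in polynomial time when $m\mu^2\le1/2$. In Section 3.2 we show that threshold nodes on weakly correlated points contain a large code of relative distance almost one, and Section 3.3 turns this code into a network. Section 4.1 derives the matching hardness result from a theorem of Ghoshal and Saket [12]. Section 4.2 shows that for two hidden nodes the critical correlation drops to $m^{-1+o(1)}$. Section 5 lists open questions, and the appendix proves the main lemma.

## 2 The Basic Model and Notations

A threshold node computes $H(w\cdot x+\theta)$, where $H(t)=1$ for $t\ge0$ and $H(t)=0$ otherwise. As in [7], an $(n,n_1,\dots,n_s,1)$-net is a layered network of such nodes with $n$ inputs and hidden layers of sizes $n_1,\dots,n_s$. Only the first hidden layer reads the inputs.

An $(n,k,2^k,1)$-net can apply any Boolean function to its first hidden layer, by writing that function in disjunctive normal form. It is thus the most powerful layered net with $k$ first-layer nodes. The *success ratio* of a net is the fraction of examples it classifies correctly. We write $\log$ for $\log_2$.

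**Definition 1** *The correlation of a training set $P=((x_i;y_i))_{i\le m}$ with $x_i\in\mathbb R^n\setminus\{0\}$ and $y_i\in\{0,1\}$ is*

$$\mu=\max_{i\ne j}\frac{|x_i\cdot x_j|}{|x_i||x_j|}.$$

Inputs to algorithms are rational. In Section 3 all first-layer thresholds are zero, so in the proofs there we may normalize the points. We call a family of unit vectors *$d$-incoherent* if its correlation is at most $d^{-1/2}$. For any subfamily $Q$, the Gram matrix $G_Q$ has trace $|Q|$, and

$$\|G_Q\|_F^2\le |Q|+\frac{|Q|^2}{d},\qquad \operatorname{rank}G_Q\ge\frac{|Q|}{1+|Q|/d}.\tag{1}$$

The second inequality follows from the first by applying Cauchy–Schwarz to the eigenvalues. The matrix $\sum_{i\in Q}x_ix_i^t$ has the same nonzero eigenvalues as $G_Q$.

**Observation 2** *Fix $s$ and a Borel set $E\subseteq\mathbb R^s$. Let $g_1,\dots,g_s$ be independent standard Gaussian vectors, and let $x_1,\dots,x_T$ be $d$-incoherent. As $T,d\to\infty$, the fraction of indices $i$ with $(g_1\cdot x_i,\dots,g_s\cdot x_i)\in E$ converges in probability to the Gaussian measure of $E$, uniformly over the point sets.*

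Indeed, for two different indices the joint law tends to the product law in total variation, so Chebyshev's inequality applies.

We use the standard concentration inequalities [5, 13]. In particular, an $L$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2L^2)}$.

## 3 Loading Weakly Correlated Examples

### 3.1 The $(n,3,1)$-net

**Theorem 3** *Every training set with $m\mu^2\le1/2$ can be loaded by an $(n,3,1)$-net with zero first-layer thresholds. The weights can be found in polynomial time.*

**Proof:** By (1), every subfamily $Q$ has rank at least $2|Q|/3$. Take two copies of every point. Each subset of the resulting multiset then has size at most three times its rank.

By Edmonds' matroid partition theorem [8], this condition implies that the multiset splits into three linearly independent sets, which can be found in polynomial time. The two copies of a point lie in different sets. For each set, solve $w\cdot x_i=2y_i-1$ on its points. Every example is classified correctly by at least two of the three resulting nodes, so the output node can take their majority. □

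Combining this with a variant of Baum's hyperplane construction [3] lets us repair a small set of errors.

**Corollary 4** *Let the points of $P$ be $d$-incoherent with $d\ge3$, and let $Z\subseteq P$. Using $5\lceil |Z|/\lfloor d/3\rfloor\rceil$ first-layer nodes with zero thresholds, Boolean functions of these nodes can recognize a superset of $Z$ within $P$ and compute the correct labels on it.*

**Proof:** Divide $Z$ into groups of at most $d/3$ points. For one group, let $F$ consist of all points of $P$ in its linear span. By (1), $|F|\le d/2$, so three nodes compute the labels on $F$.

Choose $w$ orthogonal to the span but to no point of $P\setminus F$. Then $H(w\cdot x)\wedge H(-w\cdot x)$ recognizes $F$. □

### 3.2 A General Theorem

Fix $\epsilon\le1/200$ with $1/\epsilon$ an integer, and put $J=1/\epsilon-14$. In this subsection and the appendix, $c$ and $C$ denote positive constants that depend only on $\epsilon$ and may change from line to line. The parameter $R$ is sufficiently large in terms of $\epsilon$, and $d$ is sufficiently large in terms of $\epsilon$ and $R$.

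We would like every output pattern of a random node to be very unlikely. This is false as it stands: if all inner products equal $d^{-1/2}$, the constant patterns are far too likely. We therefore consider only nodes that have many points near their hyperplane at each of $J$ scales.

**Definition 5** *Let $\omega=(w,\xi_1,\dots,\xi_{J+1})$ consist of independent standard Gaussian vectors, and put $o_l=w+R^{-l}\xi_l$. For a family $(x_i)_{i\in B}$ define*

$$S_l=\{i\in B:|o_l\cdot x_i|\le R^{-l}\},\qquad S_l^*=\{i\in S_l:|w\cdot x_i|\le3R^{-l}\}.$$

*We call $\omega$ regular for $B$ if $|S_l|\ge R^4d$ and $|S_l^*|\ge|S_l|/2$ for $l=1,\dots,J$.*

**Lemma 6** *For every $d$-incoherent family $(x_i)_{i\in B}$ there is an event $X_B$ of probability at most $e^{-d/R^7}$ such that, for every $Y\in\{0,1\}^B$,*

$$\Pr\big[\omega\text{ is regular for }B,\ \omega\notin X_B,\ H(w\cdot x_i)=Y_i\text{ for all }i\in B\big]\le R^{-(1-5\epsilon)Jd}.$$

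The proof is in the appendix. For a tuple $W=(w_1,\dots,w_\kappa)$, let $u_i(W)=(H(w_j\cdot x_i))_{j\le\kappa}$ be the vector of outputs on the $i$th point.

**Theorem 7** *Let $R^{J+13}\le\kappa\le R^{J+14}$, and let $x_1,\dots,x_T$ be $d$-incoherent with $R^{J+7}d\le T\le R\kappa d$. There is a distribution on $\kappa$-tuples such that two independent samples satisfy*

$$\Pr\big[u_i(W)=u_i(W')\text{ for at least }T/R\text{ indices }i\big]\le R^{-(1-8\epsilon)J\kappa d}.$$

**Proof:** Take independent copies $\omega_1,\dots,\omega_\kappa$ of $\omega$. Put $b=\lceil R^{J+5}d\rceil$, so that $b\le T/R$, and let $B$ range over the sets of $b$ indices. The number of these sets is at most

$$(eT/b)^b\le\exp(CR^{J+5}d\ln R).\tag{2}$$

**(1) For every $B$, most copies are regular:** Fix $l$ and one of the two conditions that define $S_l$ and $S_l^*$. Every point satisfies it with the same probability $p$.

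For $S_l$ we have $p\ge R^{-l}/2$. For $S_l^*$ the probability is at least $0.9$ times that for $S_l$. Indeed, given any value of $o_l\cdot x_i$ in $[-R^{-l},R^{-l}]$, the variable $w\cdot x_i$ is normal with absolute mean and standard deviation at most $R^{-l}$.

Let $I_j\in\{0,1\}^T$ indicate the points that satisfy the condition in copy $j$. By Observation 2, the Gram matrix of the $\kappa$ vectors $I_j-p\mathbf 1$, divided by $T$, converges in probability to $p(1-p)$ times the identity as $d\to\infty$. With probability tending to one its norm is at most $2pT$. In that case, simultaneously for all $B$,

$$\sum_{j}(I_j\cdot\mathbf 1_B-pb)^2\le2pTb .$$

Hence $I_j\cdot\mathbf 1_B\in[0.9pb,1.1pb]$ for all but $200T/(pb)\le C\kappa/R^4$ copies.

A copy that satisfies all $2J$ of these estimates has $|S_l|\ge0.45R^5d$ and $|S_l^*|\ge(0.81/1.1)|S_l|$, so it is regular. Thus, for every $B$, at most $\epsilon\kappa$ copies are not regular.

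**(2) For every $B$, most copies avoid $X_B$:** For fixed $B$, the probability that more than $\epsilon\kappa$ copies lie in $X_B$ is at most

$$2^\kappa e^{-\epsilon\kappa d/R^7}\le2^\kappa e^{-\epsilon R^{J+6}d}.$$

By (2), the sum over all $B$ tends to zero.

**(3) The distribution:** Condition on the conclusions of both steps, an event of probability at least $1/2$. Let $W$ consist of the vectors $w$ of the $\kappa$ copies.

Fix $W'$. If $u_i(W)=u_i(W')$ for $T/R$ indices, then this holds throughout some set $B$. At least $(1-2\epsilon)\kappa$ copies are then regular for $B$, lie outside $X_B$, and produce prescribed patterns on $B$. By Lemma 6 and the independence of the copies before conditioning, the probability is at most

$$2\cdot2^\kappa\cdot\exp(CR^{J+5}d\ln R)\cdot R^{-(1-5\epsilon)(1-2\epsilon)J\kappa d}\le R^{-(1-8\epsilon)J\kappa d}.\qquad\Box$$

### 3.3 Application to Multilayer Networks

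**Theorem 8** *Let $\alpha,\eta>0$, $k\ge k_0(\alpha,\eta)$ and $m\ge m_0(\alpha,\eta,k)$. For every training set of size $m$ with*

$$m\mu^2\le\alpha k\log k,$$

*in any dimension $n$, some $(n,k,2^k,1)$-net with zero first-layer thresholds has success ratio at least $r(\alpha)-\eta$. If $\alpha<1$, some such net classifies all examples correctly.*

The net hashes $u_i(W)$ to one bit. For this it needs a nearly random seed for each example, which it must compute from the example itself. We make this cheap by dividing the examples into cells and using the same seed nodes in all cells. The second moment method is then combined with concentration, as in Frieze [10].

**Proof:** Choose $D\in[0,1/2)$ with $1-D\ge r(\alpha)-\eta/2$ and $1-h(D)<1/\alpha$. If $\alpha<1$, take $D=0$. Choose $\epsilon$ as in Section 3.2, so small that

$$1-h(D)\le(1-26\epsilon)/\alpha.$$

Put $R=k^\epsilon$ and $d=m/(\alpha k\log k)$. The normalized points are $d$-incoherent, and $R^{J+14}=k$. Below, $o(1)$ refers to $m\to\infty$, and constants in $O(\cdot)$ depend only on $\alpha$ and $\epsilon$.

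**(1) Cells and blocks:** Choose an integer $a$ with $R/4<2^a\le R/2$. Let $a'$ be the least integer with $m/2^{a+a'}\le d/(2\sqrt R)$. Then $2^{a'}=O(k\log k/\sqrt R)$.

By Observation 2, there are $a+a'$ nodes such that each of their output patterns occurs on $(1+o(1))m/2^{a+a'}$ examples. The first $a$ outputs determine the *cell* of an example. The other $a'$ determine its *block number* within the cell. A block has at most $d/\sqrt R$ examples.

Give each cell its own $\kappa=\lfloor(1-\epsilon)k/2^a\rfloor$ nodes. A cell has size $T=(1+o(1))\alpha kd\log k/2^a$, so Theorem 7 applies to it. Since $J\log R=(1-14\epsilon)\log k$ and $2^a\kappa\ge(1-2\epsilon)k$, the bound in that theorem is at most

$$2^{-(1-22\epsilon)\kappa d\log k}\le2^{-(1-25\epsilon)T/\alpha}\le p_D.\tag{3}$$

Here $p_D=2^{-(1-h(D)+o(1))T}$ is the probability that $T$ fair bits differ from a given string in at most $DT$ places.

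**(2) The hash functions:** Let $\ell$ be the least integer with $2^{\ell-1}\ge\kappa R^2$, so that $\ell=O(\log k)$. There are linear forms $L_1,\dots,L_{2^{\ell-1}}$ on $\mathbb F_2^\kappa$ such that, for each $u\ne0$, the fraction with $L_j(u)=1$ is within $1/R$ of $1/2$. Indeed, by Hoeffding's inequality, random forms fail with probability at most $2^\kappa\cdot2e^{-2\kappa}<1$.

An $\ell$-bit *seed* $\sigma=(e,j)$ specifies the function $\chi_\sigma(u)=e+L_j(u)$. For a uniform seed, $\chi_\sigma(u)$ is a fair bit. Each value of the pair $(\chi_\sigma(u),\chi_\sigma(u'))$ has probability at most $(1+2/R)/4$ if $u\ne u'$, and at most $1/2$ if $u=u'$.

**(3) Independent seeds:** Fix a cell, and suppose first that its examples have independent uniform seeds $\sigma_i$. Let

$$e^*=\min_W\big|\{i:\chi_{\sigma_i}(u_i(W))\ne y_i\}\big|.$$

Given the seeds, let $Z$ be the probability that a tuple $W$ from Theorem 7 makes at most $DT$ errors. Then $\mathbb EZ=p_D$.

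If $W$ and $W'$ have fewer than $T/R$ coincidences, the joint law of their hashed outputs has density at most $2^{T/R}(1+2/R)^T\le e^{3T/R}$ with respect to the uniform law. By (3), the other pairs have total probability at most $p_D$, and for each of them both tuples succeed with probability at most $p_D$. Therefore

$$\mathbb EZ^2\le p_D^2(1+e^{3T/R}),\qquad \Pr[e^*\le DT]\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge e^{-4T/R}.$$

Changing one seed changes $e^*$ by at most one. The bounded differences inequality gives $\Pr[e^*\le\mathbb Ee^*-t]\le e^{-2t^2/T}$ for $t>0$. Comparing the two bounds yields

$$\mathbb Ee^*\le\big(D+\sqrt{2/R}\big)T.\tag{4}$$

**(4) Seeds computed by the net:** For each block number, introduce $\ell$ nodes with independent standard Gaussian weights. The seed of an example consists of the outputs of the nodes for its block number. These nodes are shared by all cells. Within one cell, different blocks and different seed positions use independent nodes.

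Let $G$ be the Gram matrix of a block. The activations of one seed node on this block are distributed as $G^{1/2}g$, where $g$ is standard Gaussian. Hölder's inequality, applied to the spectral decomposition of $G$, gives

$$1=G_{ii}\le\big((G^{1/2})_{ii}\big)^{2/3}\big((G^2)_{ii}\big)^{1/3}.$$

Since $(G^2)_{ii}\le1+R^{-1/2}$, the standard normal variables $(G^{1/2}g)_i$ and $g_i$ have correlation at least $(1+R^{-1/2})^{-1/2}$. Their signs differ with probability at most $\arctan(R^{-1/4})/\pi\le R^{-1/4}$.

The actual seeds of a cell can thus be coupled with independent uniform seeds so that at most $\ell R^{-1/4}T$ of them differ in expectation. Add this to (4) and sum over the cells. For some fixed choice of the seed nodes, optimizing $W$ separately in each cell leaves at most

$$\big(D+O(R^{-1/4}\log k)\big)m$$

errors. For large $k$, the success ratio is therefore at least $r(\alpha)-\eta$.

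**(5) Removing the errors and counting the nodes:** If $D=0$, Corollary 4 corrects all errors with $O(R^{-1/4}k\log^2k)$ further nodes. In either case, the first layer needs at most

$$2^a\kappa+a+a'+\ell2^{a'}+O(R^{-1/4}k\log^2k)\le(1-\epsilon)k+O(k^{1-\epsilon/4}\log^2k)\le k$$

nodes. Selecting the cell and the seed, hashing, and correcting are all Boolean operations on their outputs. □

## 4 Hardness for Weakly Correlated Examples

### 4.1 Approximating the Success Ratio

We start from the following result, which places no restriction on correlations.

**Theorem 9** [12, Theorem 1.1] *Fix $k\in\mathbb N$ and $\nu>0$. Given an explicitly listed distribution on $\{0,1\}^s\times\{0,1\}$, it is NP-hard to distinguish the following cases:*

- *some 2-term DNF classifies all examples correctly;*
- *every Boolean function of $k$ halfspaces is correct with probability at most $1/2+\nu$.*

**Theorem 10** *Let $\alpha>1$ and $\eta>0$, and fix $k\ge k_1(\alpha,\eta)$. A randomized polynomial time reduction maps each SAT formula to a training set with points in $\{-1,1\}^n$ and $m\mu^2\le\alpha k\log k$, such that:*

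**(i)** *if the formula is satisfiable, an $(n,2,1)$-net loads the set;*

**(ii)** *otherwise, with probability at least $2/3$, every layered net with $k$ first-layer nodes has success ratio at most $r(\alpha)+\eta$.*

*Moreover, there is an absolute constant $\alpha_0$ such that this holds for every fixed $k\ge2$, with $\alpha=\alpha_0$ and with $3/4$ in place of $r(\alpha)+\eta$.*

**Proof:** We choose constants $\nu>0$ and $M\in\mathbb N$ below. Take the distribution from Theorem 9 and recode its points in $\{-1,1\}^s$. Put $\lambda=\alpha k\log k$.

**(1) Definition of the examples:** Let $q$ be the least power of two that exceeds both $s^2$ and a sufficiently large constant. Here $o(1)$ refers to $q\to\infty$.

We use a standard family of vectors derived from bent functions [16]. For $a,b,c\in\mathbb F_q$, take the vector with entries $(-1)^{\mathrm{Tr}(auv+bu+cv)}$, indexed by $(u,v)\in\mathbb F_q^2$. Two different vectors with the same $a$ are orthogonal. For different values of $a$, the sum over $u$ in their inner product vanishes for all but one $v$, so the inner product is $\pm q$.

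Put $n=s+q^2$, $\mu_0=(q+s)/q^2$ and $m=\lfloor\lambda/\mu_0^2\rfloor=(1+o(1))\lambda n$. Select distinct vectors $z_1,\dots,z_m$ among the $q^3$ available.

For each $j\le m$, draw $M$ independent examples from the distribution and append $z_j$ to their points. We call these $Mm$ examples the *pool*. The training set contains, for each $j$, one of its $M$ examples, chosen independently and uniformly.

The correlation is at most $\mu_0$. Property (i) holds because a 2-term DNF is an OR of two threshold nodes.

**(2) No net is good on the pool:** Assume the second case of Theorem 9. By Sauer's lemma, Boolean functions of $k$ threshold nodes produce at most

$$\Gamma=2^{2^k}\Big(\frac{2eMm}{n+1}\Big)^{(n+1)k}=2^{(\tau+o(1))m},\qquad\text{where }\tau=\frac{k\log(2eM\lambda)}{\lambda},$$

labelings of $2Mm$ points. Fixing $z_j$ only changes the thresholds of a net. Hence a fixed net classifies each pool example correctly with probability at most $1/2+\nu$.

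We apply the usual symmetrization. If some net has success ratio above $1/2+2\nu$ on the pool, then with probability at least $1/2$ it has ratio at most $1/2+3\nu/2$ on an independent second pool. Exchanging corresponding examples of the two pools at random preserves their joint law. For each of the at most $\Gamma$ labelings, these exchanges produce a difference above $\nu/2$ with probability at most $e^{-\nu^2Mm/8}$.

Except with probability $2\Gamma e^{-\nu^2Mm/8}$, all nets therefore have ratio at most $1/2+2\nu$ on the pool. This probability is $o(1)$ if $\tau<\nu^2M/8$.

For $M=1$ and $\nu=1/8$, this condition holds for all $k\ge2$ once $\alpha$ is a sufficiently large absolute constant. This proves the last assertion of the theorem.

**(3) The sharp bound:** We may assume $r'=r(\alpha)+\eta<1$. Let $\mathrm{KL}$ denote binary relative entropy in bits. Since $\mathrm{KL}(r'\,\|\,1/2)=1-h(r')>1/\alpha$, we can choose $\nu$ with $1/2+2\nu<r'$ and

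$$\Delta=\mathrm{KL}(r'\,\|\,1/2+2\nu)>1/\alpha.$$

Put $M=\lceil8/\nu^2\rceil$. As $k\to\infty$ we have $\tau\to1/\alpha$, so $\tau<\min(1,\Delta)$ for large $k$. In particular, step (2) applies.

Fix a pool on which no net exceeds $1/2+2\nu$, and fix one of the at most $\Gamma$ labelings that nets produce on it. The selected examples are correct independently, with average probability at most $1/2+2\nu$. By Hoeffding's inequality in its relative entropy form [13], their success ratio exceeds $r'$ with probability at most $2^{-\Delta m}$. Finally, $\Gamma2^{-\Delta m}=o(1)$. □

**Corollary 11** *Let $\alpha>1$, $\eta>0$ and $k\ge k_1(\alpha,\eta)$. Unless NP $\subseteq$ BPP, no polynomial time algorithm approximates the optimum success ratio of a layered net with $k$ first-layer nodes within relative error smaller than $1-r(\alpha)-\eta$. This holds even for binary training sets with $m\mu^2\le\alpha k\log k$.*

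Theorem 3 and the last part of Theorem 10 also show that the critical correlation has order $m^{-1/2}$ for every fixed $k\ge3$, already with a single hidden layer.

### 4.2 The $(n,2,1)$-net

If $\mu<1/(m-1)$, the normalized Gram matrix is strictly diagonally dominant. The points are then linearly independent, and one node suffices. For two hidden nodes, the exponent in this trivial bound is optimal. The reduction adapts the use of set splitting in [4], and its points have different lengths.

**Theorem 12** *For every $\epsilon\in(0,1)$, deciding whether an $(n,2,1)$-net loads a training set with $\mu\le m^{-1+\epsilon}$ is NP-hard.*

**Proof:** Let $E$ be a family of subsets of $V$, each of size two or three. It is NP-hard to decide whether $V$ can be colored with two colors so that no member of $E$ is monochromatic [11]. Put $s=|V|+|E|+2$ and $L=\lceil(2s)^{1/\epsilon}\rceil$.

Start with orthonormal vectors $e_0$ and $e_v$, $v\in V$. A *cloud* around a point $p$ uses $L$ new coordinate vectors $f_1,\dots,f_L$ and consists of the points

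$$p+Lf_t-(f_1+\dots+f_L),\qquad t=1,\dots,L.$$

Its centroid is $p$. The training set consists of:

- the negative points $e_v$, $v\in V$;
- for each $A\in E$, a positive cloud around $p_A=|A|^{-1}\sum_{v\in A}e_v$;
- the positive point $e_0$ and a negative cloud around it.

All centroids have length at most one. Two points of one cloud have inner product in $[-L,0]$ and squared lengths at least $L(L-1)$. A cloud point has inner product at most one in absolute value with any point outside its cloud, and all points have length at least one. Hence $\mu\le1/(L-1)\le2/L$. Since $m\le sL$, this gives $\mu\le m^{-1+\epsilon}$.

Suppose that a proper coloring is given. Let hidden node $c\in\{1,2\}$ have weight $-1$ on $e_v$ if $v$ has color $c$, weight $3$ on the other $e_v$, and weight $1$ on $e_0$. On the coordinate $f_1$ of the negative cloud, give the two nodes weights $2$ and $-2$. All other weights and both thresholds are zero. The AND of the two nodes classifies every example correctly.

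Conversely, suppose that a net loads the set. A threshold function of two bits is neither XOR nor its negation. Hence one of the two output classes has the form $K_1\cap K_2$, where each $K_c$ is an open or closed halfspace or the whole space.

This class cannot be the negative one, for by convexity it would then contain $e_0$. So it is the positive class, and it contains every $p_A$. Color $v$ with some $c$ such that $e_v\notin K_c$. The complement of $K_c$ is convex, so a set $A$ of color $c$ would have $p_A\notin K_c$. The coloring is therefore proper. □

## 5 Conclusion and open questions

A constant bound on the correlation does not make loading tractable unless NP $\subseteq$ BPP. For $(n,k,2^k,1)$-nets with large fixed $k$, hardness under randomized reductions extends down to $\mu\approx\sqrt{k\log k/m}$ and no further, since below this value all large instances are loadable. Above it, $r(\alpha)$ is asymptotically both the worst optimum success ratio and the boundary of hardness for the gap problem. The following questions remain open.

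1. Can the weights in Theorem 8 be found in polynomial time? Corollary 4 is constructive, but on its own it only reaches $m\mu^2$ of order $k$.
2. What is the critical value of $m\mu^2$, as a function of $k$, for a single hidden layer? Theorem 10 applies there, but Theorem 8 uses the second layer.
3. Can the reduction in Theorem 10 be made deterministic?

## References

[1] E. Barkai and I. Kanter, Storage capacity of a multilayer neural network with binary weights, Europhysics Letters 14, 1991; E. Barkai, D. Hansel and I. Kanter, Statistical mechanics of a multilayered neural network, Physical Review Letters 65, 1990.

[2] P. Bartlett and S. Ben-David, Hardness results for neural network approximation problems, Theoretical Computer Science 284, 2002.

[3] E. B. Baum, On the capabilities of multilayer perceptrons, Journal of Complexity 4, 1988.

[4] A. Blum and R. L. Rivest, Training a 3-node neural network is NP-complete, Neural Networks 5, 1992.

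[5] S. Boucheron, G. Lugosi and P. Massart, Concentration Inequalities, Oxford University Press, 2013.

[6] S. Bubeck, R. Eldan, Y. T. Lee and D. Mikulincer, Network size and weights size for memorization with two-layers neural networks, arXiv:2006.02855.

[7] B. DasGupta and B. Hammer, On approximate learning by multi-layered feedforward circuits, manuscript, 2002; extended abstract in ALT 2000.

[8] J. Edmonds, Minimum partition of a matroid into independent subsets, Journal of Research of the National Bureau of Standards 69B, 1965.

[9] R. Eldan, Thin shell implies spectral gap up to polylog via a stochastic localization scheme, Geometric and Functional Analysis 23, 2013.

[10] A. Frieze, On the independence number of random graphs, Discrete Mathematics 81, 1990.

[11] M. R. Garey and D. S. Johnson, Computers and Intractability, Freeman, 1979.

[12] S. Ghoshal and R. Saket, Hardness of learning DNFs using halfspaces, arXiv:1911.06358.

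[13] W. Hoeffding, Probability inequalities for sums of bounded random variables, Journal of the American Statistical Association 58, 1963.

[14] S. Khot and R. Saket, On hardness of learning intersection of two halfspaces, STOC 2008.

[15] W. Maass, Neural nets with superlinear VC-dimension, Neural Computation 6, 1994.

[16] R. L. McFarland, A family of difference sets in non-cyclic groups, Journal of Combinatorial Theory A 15, 1973.

[17] K. Mimura and M. Okada, Statistical mechanics of lossy compression using multilayer perceptrons, Physical Review E 74, 026108, 2006.

[18] G. J. Mitchison and R. M. Durbin, Bounds on the learning capacity of some multi-layer networks, Biological Cybernetics 60, 1989.

[19] S. Rajput, K. Sreenivasan, D. Papailiopoulos and A. Karbasi, An exponential improvement on the memorization capacity of deep threshold networks, arXiv:2106.07724.

[20] A. Sakurai, Tighter bounds of the VC-dimension of three-layer networks, World Congress on Neural Networks, 1993.

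[21] M. Schmitt, Komplexität neuronaler Lernprobleme, Peter Lang, 1996.

[22] R. Vershynin, Memory capacity of neural networks with threshold and ReLU activations, arXiv:2001.06938.

## APPENDIX

**Proof of Lemma 6:** We reveal $w$ through increasingly accurate observations, in the spirit of stochastic localization [9]. At each scale, the points just above the hyperplane nearly balance those just below it. Any other weight vector with the same output pattern must then pass close to many of these points. This costs a factor of almost $R^{-d}$ in probability per scale.

**(1) Revealing the weight vector:** For $l\le J$ put

$$N_l=|S_l|,\qquad M_l=\sum_{i\in S_l}x_ix_i^t,\qquad \Lambda_l=\frac{2N_l}{\epsilon d}.$$

If $N_l\ge d$, let $V_l$ be spanned by the eigenvectors of $M_l$ with eigenvalue above $\Lambda_l$. Otherwise put $V_l=0$. Also put $V_{J+1}=0$. By (1), $\dim V_l\le\epsilon^2d/2$.

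Let $\Pi_l$ be the orthogonal projection onto $(V_1+\dots+V_l)^\perp$. It depends only on $o_1,\dots,o_l$, and $I-\Pi_l$ has rank at most $\epsilon d$.

Let $\mathcal F_l$ be the information consisting of $o_1,\dots,o_l$ and $(I-\Pi_l)w$. It increases with $l$. Given $o_1,\dots,o_l$, the vector $w$ is Gaussian with covariance $\rho_l^2I$, where $\rho_l^{-2}=1+R^2+\dots+R^{2l}$. Given $\mathcal F_l$, we can therefore write

$$w=a_l+\rho_l\Pi_lg,$$

where $a_l$ is known and $g$ is standard Gaussian. We have $R^{-l}\le2\rho_l$ and $\rho_{l+1}\le\rho_l/R$.

Fix $l\le J$ and a value of $\mathcal F_l$ with $N_l\ge R^4d$, and drop the index $l$. For $i\in S$ put $v_i=\Pi x_i$ and $t_i=a\cdot x_i/\rho$, so that $w\cdot x_i=\rho(t_i+g\cdot v_i)$. By construction and (1),

$$\sum_{i\in S}(u\cdot v_i)^2\le\Lambda|u|^2\ \text{ for all }u,\qquad\sum_{i,j\in S}(v_i\cdot v_j)^2\le\frac{2N^2}d.\tag{5}$$

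The first inequality also holds with $\Pi_{l+1}x_i$ in place of $v_i$. Define

$$U=\{i\in S:\ |t_i|\le10,\ |x_i-v_i|^2\le1/8\}.$$

The set $Q$ of indices in $S$ that violate the last condition has fewer than $d$ elements. Otherwise, by (1),

$$\frac{|Q|}8\le\operatorname{tr}\Big((I-\Pi)\sum_{i\in Q}x_ix_i^t\Big)\le\sqrt{\epsilon d}\,\sqrt{2|Q|^2/d}\le\frac{|Q|}{10}.$$

For distinct $i,j\in U$ we have $|v_i|^2\in[7/8,1]$ and $|v_i\cdot v_j|\le d^{-1/2}+1/8\le1/4$.

**(2) The points near the hyperplane are balanced:** Let

$$\psi(u)=\operatorname{sign}(u)\max\big(0,\,1-\big||u|-1\big|\big).$$

This function is odd, 1-Lipschitz, bounded by one in absolute value, and supported on $[-2,2]$. It has a bounded antiderivative $\Psi$ with the same support. For $i\in U$ put

$$\psi_i=\psi\big(R(t_i+g\cdot v_i)\big),\qquad\text{and let}\quad z=\sum_{i\in U}\psi_iv_i .$$

The density $\varphi_i$ of $t_i+g\cdot v_i$ lies between two positive constants near zero and has bounded derivative. Hence $c/R\le\mathbb E|\psi_i|\le C/R$. Integration by parts gives

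$$|\mathbb E\psi_i|=\frac1R\Big|\int\Psi(Ru)\varphi_i'(u)\,du\Big|\le\frac C{R^2}.$$

For $i\ne j$, let $\varphi_\gamma$ be the bivariate normal density with marginals $\varphi_i,\varphi_j$ and covariance $\gamma$. For $|\gamma|\le1/4$, the derivative $\partial_\gamma\partial_u\partial_{u'}\varphi_\gamma$ is uniformly bounded. Taking $\gamma=v_i\cdot v_j$ and integrating by parts twice, we get

$$|\operatorname{Cov}(\psi_i,\psi_j)|=\frac1{R^2}\Big|\iint\Psi(Ru)\Psi(Ru')\,\partial_u\partial_{u'}(\varphi_\gamma-\varphi_0)\,du\,du'\Big|\le\frac{C|v_i\cdot v_j|}{R^4}.$$

Together with (5) and $N\ge R^4d$, this yields

$$\mathbb E|z|^2\le\Lambda\sum_i(\mathbb E\psi_i)^2+N+\frac C{R^4}\sum_{i\ne j}(v_i\cdot v_j)^2\le\frac{CN^2}{R^4d}.$$

**(3) The exceptional event:** With suitable constants, we require the following conditions.

- **(a)** $\sum_{i\in S}(g\cdot v_i)^2\le4N$.
- **(b)** If $|U|\ge N/5$, then $cN/R\le\sum_{i\in U}|\psi_i|\le CN/R$.
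- **(c)** $\big|\sum_{i\in U}\psi_it_i\big|\le CN/R^2$.
- **(d)** $|z|\le CN/(R^2\sqrt d)$.
- **(e)** $\sum_{i\in S}\big(|(w-a_{l+1})\cdot x_i|/\rho_{l+1}-\ln R\big)_+\le N/R$.

Each concerns a Lipschitz function of a Gaussian vector. For (a) we use the square root of the sum, and for (e) we first condition on $\mathcal F_{l+1}$. Step (2) and (5) give the following values.

| Condition | Mean | Lipschitz constant | Permitted deviation |
|---|---|---|---|
| (a) | at most $\sqrt N$ | $\sqrt\Lambda$ | $\sqrt N$ |
| (b) | of order $N/R$ | $R\sqrt{\Lambda N}$ | $cN/R$ |
| (c) | at most $CN/R^2$ in absolute value | $10R\sqrt{\Lambda N}$ | $N/R^2$ |
| (d) | at most $CN/(R^2\sqrt d)$ | $R\Lambda$ | $N/(R^2\sqrt d)$ |
| (e) | at most $N/(2R)$ | $\sqrt{\Lambda N}$ | $N/(2R)$ |

Since $\Lambda=2N/(\epsilon d)$, each condition fails with probability at most $2e^{-cd/R^6}$. Let $X_B$ be the event that some condition fails at some level $l\le J$ with $N_l\ge R^4d$. Then

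$$\Pr[X_B]\le10Je^{-cd/R^6}\le e^{-d/R^7}.$$

Let $\mathcal A$ be the event whose probability the lemma bounds. On $\mathcal A$, regularity gives $|t_i+g\cdot v_i|\le6$ for at least $N/2$ indices. By (a), at most $N/4$ indices have $|g\cdot v_i|>4$. Hence $|U|\ge N/4-d\ge N/5$, and the bounds in (b) apply.

**(4) Comparing two outcomes with the same pattern:** Fix a value of $\mathcal F_l$ that is attained by some outcome $\omega^\circ\in\mathcal A$. From now on, $\psi_i$ and $z$ denote their fixed values at $\omega^\circ$, while $w$ is random given $\mathcal F_l$. All sums run over $U$. Define

$$f(u)=\sum_i\big(|\psi_i|\,|u\cdot x_i|-\psi_i\,u\cdot x_i\big)\ge0 .$$

Then $|f(u)-f(u')|\le2\sum_i|\psi_i|\,|(u-u')\cdot x_i|$.

If $\psi_i>0$ then $Y_i=1$, and if $\psi_i<0$ then $Y_i=0$. Every outcome in $\mathcal A$ therefore has $f(w)=0$. For such an outcome with the given value of $\mathcal F_l$, its own condition (e) and condition (b) for $\omega^\circ$ imply

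$$f(a_{l+1})\le2\rho_{l+1}\Big(\frac{CN\ln R}R+\frac NR\Big)\le\beta,\qquad\text{where }\beta=\frac{C\rho N\ln R}{R^2}.$$

So $\mathcal A$ implies the event $\mathcal E=\{f(a_{l+1})\le\beta\}$, which is determined by $\mathcal F_{l+1}$. On $\mathcal E$ we have

$$\mathbb E[f(w)\mid\mathcal F_{l+1}]\le\beta+2\rho_{l+1}\sum_i|\psi_i|\le2\beta.$$

By Markov's inequality,

$$\Pr[\mathcal E\mid\mathcal F_l]\le2\Pr[f(w)\le4\beta\mid\mathcal F_l].\tag{6}$$

Next, $\sum_i\psi_i\,w\cdot x_i=\rho\big(\sum_i\psi_it_i+z\cdot g\big)$. Except with probability $R^{-d}$, we have $z\cdot g\le|z|\sqrt{2d\ln R}$. In that case, (c), (d) and $f(w)\le4\beta$ give

$$\sum_i|\psi_i|\,|w\cdot x_i|\le\frac{C\rho N\ln R}{R^2}.$$

Put $\pi_i=|\psi_i|/\sum_j|\psi_j|$. By (b), the last inequality implies

$$\sum_i\pi_i\,|t_i+g\cdot v_i|\le\theta,\qquad\text{where }\theta=\frac{C\ln R}R.\tag{7}$$

**(5) The probability of (7):** If (7) holds, the indices with $|t_i+g\cdot v_i|\le2\theta$ have $\pi$-mass at least $1/2$. Draw $q=\lceil d/\epsilon\rceil$ indices from $\pi$, independently of each other and of $g$. Since $q\max_i\pi_i\le qR/(cN)\le1/6$, with probability at least $3^{-q}$ they are distinct and all satisfy this bound. The probability of (7) is thus at most

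$$3^q\max_{Q\subseteq U,\ |Q|=q}\Pr\big[\,|t_i+g\cdot v_i|\le2\theta\text{ for all }i\in Q\,\big].$$

Fix such a set $Q$. The eigenvalues of $G_Q$ that are at least $\epsilon$ have sum at least $(1-\epsilon)q$. By (1), their squares have sum at most $(1+\epsilon)q^2/d$. By Cauchy–Schwarz, there are at least $(1-3\epsilon)d$ of them.

The covariance matrix of $(g\cdot v_i)_{i\in Q}$ differs from $G_Q$ by a matrix of rank at most $\epsilon d$. It therefore has at least $s=\lceil(1-4\epsilon)d\rceil$ eigenvalues that are at least $\epsilon$.

Project $(t_i+g\cdot v_i)_{i\in Q}$ onto $s$ corresponding eigenvectors. The projection has density at most $(2\pi\epsilon)^{-s/2}$. On the event in question it lies in a ball of radius $2\theta\sqrt q$, whose volume is at most $(8\pi e\theta^2q/s)^{s/2}$. The event thus has probability at most $(C\theta)^s$. Inserting this into (6), we obtain for large $R$

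$$\Pr[\mathcal E\mid\mathcal F_l]\le2\Big(R^{-d}+3^q\big(C\ln R/R\big)^{s}\Big)\le p,\qquad\text{where }p=R^{-(1-5\epsilon)d}.$$

**(6) Combining the scales:** We show by downward induction that $\Pr[\mathcal A\mid\mathcal F_l]\le p^{J+1-l}$. This is trivial for $l=J+1$, and for every value of $\mathcal F_l$ that no outcome in $\mathcal A$ attains.

For any other value of $\mathcal F_l$, step (4) shows that $\Pr[\mathcal A\mid\mathcal F_{l+1}]$ vanishes outside $\mathcal E$. On $\mathcal E$ it is at most $p^{J-l}$ by induction, and $\mathcal E$ has conditional probability at most $p$ by step (5). This proves the induction step. The case $l=1$ gives

$$\Pr[\mathcal A]\le p^J=R^{-(1-5\epsilon)Jd}.\qquad\Box$$
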